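# A short stability proof for the generalized FB neural network for convex programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Chen and Ko introduced a gradient neural network, based on the generalized Fischer–Burmeister function with parameter $p$, for $C^2$ convex programs with second-order cone constraints. Their main theorem states that an isolated equilibrium is locally exponentially stable if a certain matrix $\nabla H(u)$ is nonsingular for every $u$. We give an elementary proof, taking as given the known smoothness of the merit function that defines the network. An approximate Euler identity reduces stability to an error bound, and the error bound follows from convexity and the nonsingularity hypothesis. The proof covers every real $p\in(1,4)$, including equilibria at which $H$ is not differentiable. It also gives local exponential stability of KKT points satisfying a full-rank and a second-order condition.

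**Keywords:** Neural network; Generalized FB function; Stability; Second-order cone

## 1. Introduction

We consider the convex program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad -g(x)\in\mathcal K. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, the equality constraints may be absent, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}\subset\mathbb R^l$ is a product of the cones
$$\mathcal K^k=\{(a_1,\bar a)\in\mathbb R\times\mathbb R^{k-1}:\|\bar a\|\le a_1\}.$$
The maps $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^l$ are of class $C^2$, $f$ is convex, and $g$ is $\mathcal K$-convex. Hence $f+\langle z,g\rangle$ is convex for every $z\in\mathcal K$.

Neural networks for such programs have been built from the natural residual and the Fischer–Burmeister (FB) function [6,9]. Miao, Chen and Ko [10] used the generalized FB function to write the KKT conditions as $H(u)=0$, and studied the gradient flow of $\Psi=\frac12\|H\|^2$. For $p\in\{\frac32,2,\frac52,3,\frac72\}$, their Theorems 4.2–4.4 assert Lyapunov, asymptotic and exponential stability of an isolated equilibrium when $\nabla H$ is everywhere nonsingular. The last of these contains the other two. A long eigenvalue comparison [10, Lemma 3.2] serves to derive nonsingularity from a rank condition and a second-order condition.

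The difficulty lies at equilibria without strict complementarity, where $H$ is not differentiable and $\nabla H$ is discontinuous. Such equilibria occur under the hypothesis of [10] (Example 5.1). The proof in [10] passes from pointwise nonsingularity near the equilibrium to a uniform lower bound, and this inference is not valid (Example 5.2). For $p=2$ one can turn to nonsmooth analysis, using the semismoothness theorem of Sun and Sun [13] and the study of Clarke's Jacobian by Pan, Bi and Chen [11]. We know of no counterpart of that route for $p\ne2$.

Our proof has two steps. First, homogeneity and rotation invariance give, at every zero $u^*$ of $H$,
$$\langle\nabla\Psi(u),u-u^*\rangle=\|H(u)\|^2+o(\|u-u^*\|^2).$$
Second, convexity and the hypothesis give $\|H(u)\|\ge c\|u-u^*\|$ near $u^*$. So the distance to $u^*$ decays exponentially, and all three stabilities follow at once. We need neither Clarke's Jacobian, nor a uniform bound on $\nabla H$ or its inverse, nor the eigenvalue comparison. Beyond standard cone calculus, we quote only the result of Pan, Kum, Lim and Chen [12] that makes the network well defined.

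Several ingredients have precedents. The Lyapunov function $\|u-u^*\|^2$ is used in [10], and earlier for complementarity problems in [2,7], where the necessary expansion comes from semismoothness. The exact Euler identity for $p=2$ appears in [3]. Proving an error bound by normalizing a violating sequence is standard in the study of isolated calmness (see [4]). Liu and Hu [8] recently did so for a different FB dynamics with affine constraints.

Section 2 collects background, and Section 3 presents the network and two lemmas. Section 4 proves the stability theorem. Section 5 contains examples, which the proof does not use, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1.** An equilibrium $u^*$ of a differential equation with continuous right-hand side is *exponentially stable* if there are $C,\kappa,\delta>0$ such that every maximal solution with $\|u(t_0)-u^*\|<\delta$ exists for all $t\ge t_0$ and satisfies
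$$\|u(t)-u^*\|\le Ce^{-\kappa(t-t_0)}\|u(t_0)-u^*\|.$$

Such an equilibrium is isolated, Lyapunov stable and asymptotically stable. Solutions exist by Peano's theorem, and we do not need their uniqueness.

We now work in one block $\mathbb R^k$; see [1,5] for the following facts. If $k\geq2$, write $a=(a_1,\bar a)$ and $\bar a=\|\bar a\|\omega$ with $\|\omega\|=1$. Then
$$a=\lambda_1e_1+\lambda_2e_2,\qquad \lambda_j=a_1+(-1)^j\|\bar a\|,\qquad e_j=\tfrac12\big(1,(-1)^j\omega\big).$$
We have $\lambda_j=2\langle a,e_j\rangle$ and $\lambda_1\lambda_2=a_1^2-\|\bar a\|^2$. The functions $\lambda_j(a)$ and $e_j(a)$ are smooth where $\bar a\ne0$. The vectors $|a|^p$ and, for $a\in\mathcal K^k$, $a^{1/p}$ are obtained by applying the scalar function to the $\lambda_j$. If $k=1$, all operations are the scalar ones.

For $p>1$, the map $a\mapsto|a|^p$ is $C^1$, with a symmetric derivative $G(a)$. This matrix multiplies $e_j$ by $p\operatorname{sign}(\lambda_j)|\lambda_j|^{p-1}$. It multiplies $\{e_1,e_2\}^\perp$ by $(|\lambda_2|^p-|\lambda_1|^p)/(\lambda_2-\lambda_1)$, read as a derivative if $\lambda_1=\lambda_2$.

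A pair $(z,s)$ is *complementary* if $z,s\in\mathcal K^k$ and $\langle z,s\rangle=0$. Such a pair is of one of three types.

- *Zero:* $z=s=0$.
- *Strict:* one vector is $0$ and the other is interior, or $z=\alpha e_1$ and $s=\beta e_2$ with $\alpha,\beta>0$, where $e_j=e_j(s)$.
- *Degenerate:* one vector is $0$ and the other lies in $\partial\mathcal K^k\setminus\{0\}$.

From now on, fix $p\in(1,4)$, let $1/p+1/q=1$, and put
$$w=|z|^p+|s|^p,\qquad \phi(z,s)=w^{1/p}-z-s,\qquad \psi=\tfrac12\|\phi\|^2.$$
Define
$$P(z,s)=\begin{cases}I-G(w^{1/p})^{-1}G(z),&w\in\operatorname{int}\mathcal K^k,\\[3pt] \Big(1-\dfrac{\operatorname{sign}(z_1)|z_1|^{p-1}}{(|z_1|^p+|s_1|^p)^{1/q}}\Big)I,&w\in\partial\mathcal K^k\setminus\{0\},\\[6pt] 0,&w=0,\end{cases}$$
and $Q(z,s)=P(s,z)$. In the first case, $\phi$ is $C^1$ near $(z,s)$ with derivative $(d_z,d_s)\mapsto-Pd_z-Qd_s$.

**Lemma 2.1** (Pan, Kum, Lim and Chen [12]). *The zeros of $\phi$ are the complementary pairs. The function $\psi$ is $C^1$, with $\nabla_z\psi=-P^T\phi$ and $\nabla_s\psi=-Q^T\phi$.*

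## 3. Generalized FB neural network model

Write $u=(x,y,z)$ and $s=-g(x)$, and apply $\phi$, $P$ and $Q$ block by block. The KKT points of (1) are the zeros of
$$H(u)=\begin{bmatrix}Ax-b\\ L(u)\\ \phi(z,s)\end{bmatrix},\qquad L(u)=\nabla f(x)-A^Ty+\nabla g(x)z.$$
The network of [10] is
$$\frac{du}{dt}=-\rho\nabla\Psi(u),\qquad \Psi=\tfrac12\|H\|^2,\quad\rho>0. \tag{2}$$
By Lemma 2.1, $\Psi$ is $C^1$ and $\nabla\Psi=\nabla H\,H$, where the matrix $\nabla H(u)$ is defined by
$$\nabla H(u)^T\begin{bmatrix}d_x\\ d_y\\ d_z\end{bmatrix}=\begin{bmatrix}Ad_x\\ \nabla_xL(u)d_x-A^Td_y+\nabla g(x)d_z\\ -P(z,s)d_z-Q(z,s)d_s\end{bmatrix},\qquad d_s=-\nabla g(x)^Td_x. \tag{3}$$
This is the matrix (11) of [10], with $V_1=-Q^T$, $V_2=-P^T$ and the boundary formula taken from [10, Lemma 2.6]. It is defined even where $H$ is not differentiable.

The next two lemmas concern a single block. The first treats a degenerate pair. The idea is to rescale only the small part of the pair, and to let the symmetries of $\psi$ account for the rest.

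**Lemma 3.1.** *Let $v^*=(0,\sigma e_2^*)$, where $\sigma>0$ and $e_2^*=\frac12(1,\omega^*)$ with $\|\omega^*\|=1$. For $v=(z,s)$ near $v^*$, write $\varepsilon=\|v-v^*\|$, $s=\lambda_1e_1+\lambda_2e_2$, and*
$$\mu=2\langle|z|^p,e_1\rangle+|\lambda_1|^p,\qquad h=(\mu^{1/p}-\lambda_1)e_1-z.$$
*Then $\phi(v)=h+O(\varepsilon^p)$ and $\langle\nabla\psi(v),v-v^*\rangle=2\psi(v)+o(\varepsilon^2)$.*

**Proof.** Write $e_2=\frac12(1,\omega)$. The quantities $z$, $\lambda_1$, $\lambda_2-\sigma$, $\omega-\omega^*$, $\mu^{1/p}$ and $h$ are all $O(\varepsilon)$. Split
$$v-v^*=(z,\lambda_1e_1)+(0,\lambda_2e_2-\sigma e_2^*). \tag{4}$$

For the first summand, consider $v(r)=(rz,\,r\lambda_1e_1+\lambda_2e_2)$ with $0<r<2$. Along this path,
$$w=\lambda_2^pe_2+r^pa,\qquad a=|z|^p+|\lambda_1|^pe_1\in\mathcal K^k.$$
Decompose $a=\mu e_1+\mu'e_2+\eta$ with $\eta\perp e_1,e_2$. Since $a\in\mathcal K^k$, we have $\mu,\mu'\ge0$ and $\|\eta\|^2\le\mu\mu'$. Thus $\|\eta\|^2=\mu(\mu'-\theta)$ for some $\theta\in[0,\mu']$, and
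$$\lambda_1(w)\lambda_2(w)=r^p\mu(\lambda_2^p+r^p\mu')-r^{2p}\|\eta\|^2=r^p\mu(\lambda_2^p+r^p\theta).$$
Therefore
$$w^{1/p}=\Big[\lambda_2(w)^{1/p}e_2(w)\Big]+r\mu^{1/p}\Big[\Big(\frac{\lambda_2^p+r^p\theta}{\lambda_2(w)}\Big)^{1/p}e_1(w)\Big].$$
The two brackets are smooth functions of $(\lambda_2^pe_2,r^pa,r^p\theta)$ near $(\sigma^pe_2^*,0,0)$. They equal $\lambda_2e_2$ and $e_1$ when the last two arguments vanish. Since $a$ and $\theta$ are $O(\varepsilon^p)$, we obtain
$$\phi(v(r))=rh+E(r),\qquad E(r),\ E'(r)=O(\varepsilon^p).$$
Setting $r=1$ proves the first claim. Differentiating $\psi(v(r))$ at $r=1$ gives
$$\langle\nabla\psi(v),(z,\lambda_1e_1)\rangle=\langle\phi(v),h+E'(1)\rangle=2\psi(v)+O(\varepsilon^{p+1}). \tag{5}$$

For the second summand, put
$$\gamma=1-\sigma/\lambda_2,\qquad S=\operatorname{diag}(0,\ \omega\omega^{*T}-\omega^*\omega^T),\qquad B=\gamma I+S=O(\varepsilon),$$
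and let $B$ act on both entries of $v$. Since $\langle\omega,\omega^*\rangle=1+O(\varepsilon^2)$, we have $Se_2=e_2-e_2^*+O(\varepsilon^2)$. Hence
$$Bv=(0,\lambda_2e_2-\sigma e_2^*)+O(\varepsilon^2).$$
The function $\psi$ is homogeneous of degree two and invariant under the rotations $e^{\tau S}$. So $\psi(e^{\tau B}v)=e^{2\gamma\tau}\psi(v)$, which gives $\langle\nabla\psi(v),Bv\rangle=2\gamma\psi(v)=O(\varepsilon^3)$. Also $\nabla\psi(v)\to\nabla\psi(v^*)=0$. Thus the second summand of (4) contributes $o(\varepsilon^2)$, and (5) completes the proof. □

**Lemma 3.2.** *Let $v^*=(z^*,s^*)$ be a complementary pair.*

(a) *As $v\to v^*$, we have $\langle\nabla\psi(v),v-v^*\rangle=2\psi(v)+o(\|v-v^*\|^2)$.*

(b) *If $\tau_\nu\downarrow0$, $(v_\nu-v^*)/\tau_\nu\to(d_z,d_s)$ and $\phi(v_\nu)=o(\tau_\nu)$, then $\langle d_z,d_s\rangle\le0$.*

(c) *If in (b) also $s^*\ne0$ and $\langle d_z,d_s\rangle=0$, then $Q(z^*,s^*)d_s=0$ and $P(\hat z,s^*)d_z=0$ for some $\hat z$.*

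**Proof.** *Case 1: the zero pair.* Part (a) is Euler's identity. In (b), homogeneity and continuity give $\phi(d_z,d_s)=0$, so $\langle d_z,d_s\rangle=0$. Part (c) is vacuous.

*Case 2: a strict pair.* Now $\phi$ is $C^1$ near $v^*$. This gives (a), and also $Pd_z+Qd_s=0$ in (b), with $P,Q$ evaluated at $v^*$.

If $z^*=0$, then $(P,Q)=(I,0)$. If $s^*=0$, then $(P,Q)=(0,I)$. If $v^*=(\alpha e_1,\beta e_2)$, then $(P,Q)$ acts as $(0,1)$ on $e_1$, as $(1,0)$ on $e_2$, and on their orthogonal complement as
$$\Big(1-\frac{\alpha^{p-1}}{\Delta},\ 1-\frac{\beta^{p-1}}{\Delta}\Big),\qquad \Delta=\frac{\beta^p-\alpha^p}{\beta-\alpha}>\max\{\alpha,\beta\}^{p-1}.$$
In each case, a suitable orthonormal basis turns $Pd_z+Qd_s=0$ into scalar equations
$$P_jd_{z,j}+Q_jd_{s,j}=0,\qquad P_j,Q_j\ge0,\quad P_j+Q_j>0.$$
Hence $d_{z,j}d_{s,j}\le0$ for each $j$, and equality forces both terms of the $j$th equation to vanish. This proves (b), and (c) with $\hat z=z^*$.

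*Case 3: a degenerate pair.* Parts (a) and (b) are symmetric in $z$ and $s$, and (c) assumes $s^*\neq0$. So we may take $v^*=(0,\sigma e_2^*)$. Part (a) is in Lemma 3.1.

In (b), put $e_1^*=e_1(s^*)$. Then $\lambda_1(s_\nu)/\tau_\nu\to\beta:=2\langle d_s,e_1^*\rangle$. By Lemma 3.1, $h=o(\tau_\nu)$ along the sequence. Dividing $h$ by $\tau_\nu$ and passing to the limit gives
$$d_z=\alpha e_1^*,\qquad \alpha=\big(2\langle|d_z|^p,e_1^*\rangle+|\beta|^p\big)^{1/p}-\beta=(|\alpha|^p+|\beta|^p)^{1/p}-\beta.$$
Thus $\alpha\beta=0$, that is, $\langle d_z,d_s\rangle=0$. Finally, $Q(0,s^*)=0$ by definition, and $P(e_1^*,s^*)e_1^*=0$ by Case 2. So (c) holds with $\hat z=e_1^*$. □

## 4. Stability analysis

We treat two alternative hypotheses. The first is that of [10, Theorem 4.4], without the requirement that $u^*$ be isolated. The second is [10, Assumption 4.1(b)], imposed at a single KKT point.

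**Assumption 4.1.** The point $u^*=(x^*,y^*,z^*)$ satisfies one of the following.

(i) It is an equilibrium of (2), and $\nabla H(u)$ is nonsingular for every $u$.

(ii) It is a KKT point, $[A^T\ \ \nabla g(x^*)]$ has full column rank, and $\nabla_xL(u^*)$ is positive definite on $\ker A$.

In both cases $H(u^*)=0$. Under (i), this follows from $0=\nabla\Psi(u^*)=\nabla H(u^*)H(u^*)$.

**Proposition 4.1.** *Under Assumption 4.1, there is $c>0$ such that*
$$\|H(u)\|\ge c\|u-u^*\|\quad\text{for all }u\text{ near }u^*. \tag{6}$$

**Proof.** Suppose not. Then there are $u_\nu\to u^*$ with $\tau_\nu=\|u_\nu-u^*\|>0$ and $H(u_\nu)=o(\tau_\nu)$. We may assume that $(u_\nu-u^*)/\tau_\nu$ tends to a unit vector $(d_x,d_y,d_z)$. Put $M=\nabla_xL(u^*)$, $s^*=-g(x^*)$ and $d_s=-\nabla g(x^*)^Td_x$. The first two components of $H$ give
$$Ad_x=0,\qquad Md_x-A^Td_y+\nabla g(x^*)d_z=0. \tag{7}$$
Multiply the second equation by $d_x^T$ and apply Lemma 3.2(b) to each block $i$:
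$$d_x^TMd_x=\sum_{i=1}^N\langle d_z^i,d_s^i\rangle,\qquad \langle d_z^i,d_s^i\rangle\le0.$$
The matrix $M$ is the Hessian of the convex function $f+\langle z^*,g\rangle$, so it is positive semidefinite. Hence $Md_x=0$, and every term of the sum is zero.

Under (ii), we get $d_x=0$. Then (7) and the rank condition give $(d_y,d_z)=0$, a contradiction.

Under (i), no block of $s^*$ is zero, since otherwise (3) would have a zero row at $(x^*,y^*,0)$. So Lemma 3.2(c) applies to every block, and yields $Q(z^*,s^*)d_s=0$ and $P(\hat z,s^*)d_z=0$ for some $\hat z\in\mathbb R^l$. By (3),
$$\nabla H(u^*)^T(d_x,0,0)=0,$$
so $d_x=0$. By (3) and (7),
$$\nabla H(x^*,y^*,\hat z)^T(0,d_y,d_z)=0,$$
so $(d_y,d_z)=0$, again a contradiction. □

**Proposition 4.2.** *A KKT point $u^*$ is exponentially stable for (2) if and only if (6) holds for some $c>0$. If (6) holds and $0<\kappa<c^2$, then every solution starting sufficiently near $u^*$ satisfies*
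$$\|u(t)-u^*\|\le e^{-\rho\kappa(t-t_0)}\|u(t_0)-u^*\|,\qquad t\ge t_0. \tag{8}$$

**Proof.** Put $d=u-u^*$. The map $F=(Ax-b,L)$ is $C^1$ and vanishes at $u^*$, so
$$\langle F(u),F'(u)d\rangle=\|F(u)\|^2+o(\|d\|^2).$$
For each block $v(u)=(z^i,-g^i(x))$, we have $v'(u)d=v(u)-v(u^*)+O(\|d\|^2)$ because $g$ is $C^2$. Since $\nabla\psi(v(u))\to0$, Lemma 3.2(a) gives
$$\langle\nabla\psi(v(u)),v'(u)d\rangle=2\psi(v(u))+o(\|d\|^2).$$
Adding these identities yields
$$\langle\nabla\Psi(u),u-u^*\rangle=\|H(u)\|^2+o(\|u-u^*\|^2). \tag{9}$$
If (6) holds, the right side is at least $\kappa\|u-u^*\|^2$ on a small closed ball around $u^*$. On this ball,
$$\frac{d}{dt}\|u(t)-u^*\|^2\le-2\rho\kappa\|u(t)-u^*\|^2.$$
Solutions starting in its interior therefore stay there, exist for all $t\ge t_0$, and satisfy (8).

The converse, needed only in Example 5.2, is the usual length estimate for gradient flows. By exponential stability, there is $T>0$ such that every solution starting at a point $u_0$ near $u^*$ at least halves its distance to $u^*$ in time $T$. Since $\|du/dt\|^2=-\rho\,d\Psi/dt$, the Cauchy–Schwarz inequality gives
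$$\tfrac12\|u_0-u^*\|\le\int_{t_0}^{t_0+T}\Big\|\frac{du}{dt}\Big\|\,dt\le\sqrt{\rho T\,\Psi(u_0)}.$$
This is (6). □

**Theorem 4.1.** *Let $p\in(1,4)$, and let $u^*$ satisfy (i) or (ii) of Assumption 4.1. Then $u^*$ is an exponentially stable equilibrium of (2). In particular, it is isolated, Lyapunov stable and asymptotically stable.*

**Proof.** Combine Propositions 4.1 and 4.2. □

**Remark 4.1.** Case (i) contains Theorems 4.2–4.4 of [10]. Two other readings of their hypothesis are immediate.

- If $H$ is differentiable at the equilibrium $u^*$ with nonsingular Jacobian, then $H(u^*)=0$, and (6) follows from the definition of the derivative. Proposition 4.2 then applies.
- If (3) is assumed nonsingular only at an isolated equilibrium $u^*$, then $\Psi(u^*)=0$, while $\Psi>0$ and $d\Psi/dt<0$ on a punctured neighborhood. Lyapunov and asymptotic stability follow from Lyapunov's theorem, as in [10].

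## 5. Examples

The examples have no equality constraints. In the first two, $\mathcal K=\mathcal K^2$, and we use the fixed basis $e_1=\frac12(1,-1)$, $e_2=\frac12(1,1)$. In this basis, $\phi$ acts coordinatewise and $P,Q$ are diagonal. Their entries satisfy $P_j,Q_j\ge0$ and $P_j+Q_j>0$ whenever $w\ne0$.

**Example 5.1** (Hypothesis (i) allows a nonsmooth equilibrium). Let $f(x)=\frac12(x-1)^2$ and $s=(1,x)$ for $x\in\mathbb R$.

A null vector of (3) has $d_x=d_{z,2}$ and $d_s=(0,d_x)$, so $d_x^2=\langle d_z,d_s\rangle\le0$. Thus $d_x=0$, and $d_z$ is a multiple of $e_1+e_2$ with $Pd_z=0$. Since $s\ne0$, the diagonal matrix $P$ is nonzero, so $d_z=0$. Hence $\nabla H$ is everywhere nonsingular.

At the KKT point $(x^*,z^*)=(1,0)$, however, $\phi(\tau e_1,s^*)=(|\tau|-\tau)e_1$. So $H$ is not differentiable there.

**Example 5.2** (Local nonsingularity is not enough). Write $x=\xi_1e_1+\xi_2e_2$ and $z=\zeta_1e_1+\zeta_2e_2$. Let $f=\xi_1^4/8+\xi_2/2$ and $g(x)=-x$. Then
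$$L=(\xi_1^3-\zeta_1)e_1+(1-\zeta_2)e_2,$$
and the only KKT point is $u^*=(0,e_2)$.

The matrix (3) is singular exactly when $(3\xi_1^2P_1+Q_1)Q_2=0$. Near $u^*$, the entry $Q_2$ is close to $1$. There $Q_1$ vanishes only if $\zeta_1=0<\xi_1$, in which case $P_1=1$. So $\nabla H$ is nonsingular on a neighborhood of $u^*$, and $u^*$ is an isolated equilibrium.

Yet $H(\tau e_1,e_2)=(\tau^3e_1,0)$ for $\tau>0$. By Proposition 4.2, $u^*$ is not exponentially stable. A proof of Theorem 4.1(i) must therefore use nonsingularity away from $u^*$, as ours does at $(x^*,y^*,0)$.

**Example 5.3** (The rank and second-order conditions do not give nonsingularity when $p>2$). In $\mathcal K^3$, take
$$z=\tfrac12(1,\cos\theta,\sin\theta),\qquad s=\tfrac12(1,\cos\theta,-\sin\theta),\qquad e=\tfrac12(1,-1,0),$$
with $\theta>0$ small. Then $w=(1,\cos\theta,0)$. Since $q<2$,
$$\eta:=G(w^{1/p})e=p(1-\cos\theta)^{1/q}e=o(\theta).$$
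Also $G(z)e=(0,0,\theta/2)+O(\theta^2)$ and $G(s)e=(0,0,-\theta/2)+O(\theta^2)$. Therefore
$$\langle P^T\eta,Q^T\eta\rangle=\langle\eta-G(z)e,\ \eta-G(s)e\rangle=-\theta^2/4+o(\theta^2)<0.$$
Hence some symmetric positive definite $M$ satisfies $MP^T\eta=-Q^T\eta$, and $PM+Q$ is singular.

For $f=\frac12x^TMx$ and $g(x)=-x$, Assumption 4.1 of [10] holds, but $\nabla H$ is singular at $(x,z)=(s,z)$. So [10, Lemma 4.1(a)] and the product assertion in [10, Lemma 3.2] fail for $p>2$. Theorem 4.1(ii) nevertheless gives exponential stability of the KKT point.

## 6. Concluding remarks

For $1<p<4$, exponential stability of the generalized FB network at a KKT point is equivalent to the error bound (6). This bound holds under the everywhere-nonsingularity hypothesis of [10], and also under a rank and a second-order condition at the KKT point alone. As in [10], the stability notions are local, and we make no claim about convergence from arbitrary initial points. The restriction $p<4$ enters only through Lemma 2.1, so any extension of that lemma to larger $p$ would extend Theorem 4.1 as well.

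## References

[1] F. Alizadeh, D. Goldfarb, Second-order cone programming, Math. Program. 95 (2003) 3–51.

[2] J.-S. Chen, C.-H. Ko, S.-H. Pan, A neural network based on the generalized Fischer–Burmeister function for nonlinear complementarity problems, Inf. Sci. 180 (2010) 697–711.

[3] J.-S. Chen, P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, Math. Program. 104 (2005) 293–327.

[4] C. Ding, D. Sun, L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, arXiv:1601.07418 (2016).

[5] M. Fukushima, Z.-Q. Luo, P. Tseng, Smoothing functions for second-order-cone complementarity problems, SIAM J. Optim. 12 (2002) 436–460.

[6] C.-H. Ko, J.-S. Chen, C.-Y. Yang, Recurrent neural networks for solving second-order cone programs, Neurocomputing 74 (2011) 3646–3653.

[7] L.-Z. Liao, H. Qi, L. Qi, Solving nonlinear complementarity problems with neural networks: a reformulation method approach, J. Comput. Appl. Math. 131 (2001) 343–359.

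[8] K. Liu, J. Hu, Fischer–Burmeister-based multiplier dynamics in inequality-constrained optimization, arXiv:2611.02991 (2026).

[9] X.-H. Miao, J.-S. Chen, C.-H. Ko, A smoothed NR neural network for solving nonlinear convex programs with second-order cone constraints, Inf. Sci. 268 (2014) 255–270.

[10] X.-H. Miao, J.-S. Chen, C.-H. Ko, A neural network based on the generalized FB function for nonlinear convex programs with second-order cone constraints, Neurocomputing 203 (2016) 62–72.

[11] S.-H. Pan, S. Bi, J.-S. Chen, Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming, Abstr. Appl. Anal. 2013 (2013), Article ID 602735.

[12] S.-H. Pan, S. Kum, Y. Lim, J.-S. Chen, On the generalized Fischer–Burmeister merit function for the second-order cone complementarity problem, Math. Comput. 83 (2014) 1143–1171.

[13] D. Sun, J. Sun, Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions, Math. Program. 103 (2005) 575–581.
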